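\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\iso}{iso}
\DeclareMathOperator{\Lip}{Lip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Lipschitz restoration of the convex order]{Lipschitz restoration of the convex order for many marginals on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two probability measures on the line can be put in convex order by a Wasserstein projection, and Jourdain, Margheriti and Pammer proved that this operation is Lipschitz continuous. We ask how stably the order can be restored among $n$ measures, by any method, when errors are measured by the largest of the $n$ Wasserstein distances. For the quadratic distance, the best Lipschitz constant is of exact order $n^{1/3}$. Iterated Wasserstein projections and the least-squares projection both have constants of order $n^{1/2}$, and so does the best sequential method. We prove polynomial lower bounds for every index $p\in[1,\infty)$. In particular, no Lipschitz restoration exists in continuous time.
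\end{abstract}

\section{Introduction and main result}

By Strassen's theorem \cite{St65}, probability measures $\mu_1,\dots,\mu_n$ with finite first moments are the marginals of a martingale exactly when they increase in the convex order $\le_c$. Such a family is called a \emph{peacock}. Sampling or measurement errors usually destroy the order, and it has to be restored before a martingale transport problem can be solved. For this purpose, Alfonsi, Corbetta and Jourdain \cite{AlCoJo20} introduced Wasserstein projections in the convex order.

Let $\mathcal P_p(\R)$, $p\in[1,\infty)$, be the set of probability measures on $\R$ with finite $p$-th moment, endowed with the Wasserstein distance $\W_p$. The forward projection $\mathcal J(\mu,\nu)$, recalled in \eqref{eq:J} below, minimizes $\W_p(\eta,\nu)$ over $\eta\ge_c\mu$. Jourdain, Margheriti and Pammer \cite[Theorem 1.1]{JoMaPa23} proved that
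\begin{equation}\label{eq:JMP}
\W_p(\mathcal J(\mu,\nu),\mathcal J(\mu',\nu'))\le \W_p(\mu,\mu')+2\W_p(\nu,\nu').
\end{equation}
They also showed that the minimum and maximum in the convex order are not Lipschitz continuous. Stability thus depends on how the order is restored, and one may ask for the most stable way when there are many dates.

For $n\ge2$ and $\mu,\mu'\in\mathcal P_p(\R)^n$, set
\[
d_p(\mu,\mu'):=\max_{1\le k\le n}\W_p(\mu_k,\mu_k').
\]
A \emph{restoration} is a map $\mathcal R\colon\mathcal P_p(\R)^n\to\mathcal P_p(\R)^n$ whose values are peacocks and which leaves every peacock unchanged. We write $\Lambda_p(n)$ for the infimum of the Lipschitz constants of restorations with respect to $d_p$. The basic example is the iterated projection
\begin{equation}\label{eq:iterated}
\mathcal J^n(\mu)_1:=\mu_1,\qquad \mathcal J^n(\mu)_k:=\mathcal J\big(\mathcal J^n(\mu)_{k-1},\mu_k\big),\quad 2\le k\le n.
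\end{equation}
By \eqref{eq:JMP}, it gives $\Lambda_p(n)\le 2n-1$. Our main result identifies the true growth for $p=2$ and shows that polynomial growth is unavoidable for every $p$.

\begin{theorem}[Optimal Lipschitz constant]\label{thm:main}
For all $n\ge2$,
\begin{equation}\label{eq:main}
\tfrac1{1200}\,n^{1/3}\le\Lambda_2(n)\le 6\,n^{1/3}.
\end{equation}
Moreover,
\begin{equation}\label{eq:lower}
\Lambda_p(n)\ge\frac{p-1}{600\,p}\,n^{1/(p+1)}\quad\text{for }p\in(1,\infty),\qquad \Lambda_1(n)\ge\frac{n^{1/4}}{108}.
\end{equation}
\end{theorem}

The upper bound comes from an explicit map, which solves weighted least-squares problems on blocks of about $n^{2/3}$ dates and glues the solutions. The lower bounds only use centred, finitely supported inputs on $[-1,1]$. They also hold on $\R^d$: a restoration on $\R^d$ yields one on $\R$, with no larger constant, by embedding the line and projecting back onto it. For $p\ne2$ we do not determine the order of $\Lambda_p(n)$. Our upper bounds in that case are those of Theorem \ref{thm:seq} below.

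\subsection{Discussion of related work}
Successive projections of several marginals were proposed in \cite[Section 3]{AlCoJo20}. For $p=2$, Alfonsi and Jourdain \cite{AlJo26} and Kim, Kim and Natale \cite{KiKiNa25} improved a constant in the analogue of \eqref{eq:JMP} for the backward projection, and obtained H\"older estimates in higher dimension. When these estimates on the line are iterated, they give bounds linear in $n$. We know of no earlier sublinear upper bound on $\Lambda_p(n)$, and of no lower bound that grows with $n$.

Gerhold and G\"ul\"um \cite{GeGu} characterized the existence of a peacock within a given uniform distance of a family of measures, notably for $\W_\infty$. Their question concerns proximity, whereas ours concerns dependence on the data. The two differ substantially. If the data are within $d_p$-distance $\varepsilon$ of a peacock, then a closest peacock is within $2\varepsilon$ of it, whatever $n$ is. By Theorem \ref{thm:main}, no choice of a closest peacock is Lipschitz uniformly in $n$. The situation also differs from that of real sequences, for which isotonic regression is a contraction in the supremum norm (see \cite{YaBa19}).

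To prove the lower bounds, we extract a linear map from a Lipschitz retraction by averaging and differentiating. This idea is due to Lindenstrauss \cite{Li64}; see also \cite[Chapter 7]{BeLi00}. It does not suffice here, because peacocks are defined by inequalities, which a nonlinear map may satisfy with room to spare. We deal with this by hiding each violated constraint among many identical copies, and by placing the copies at different scales in the tail of the distributions.

\subsection{Quantile functions and continuous time}
For $f\in L^1(0,1)$, set $Q_f(u):=-\int_0^uf(v)\,dv$. Write $f\preceq g$ if $Q_f\le Q_g$ on $[0,1]$ and $Q_f(1)=Q_g(1)$. For a measure $\mu$ with quantile function $F_\mu^{-1}$, we abbreviate $Q_\mu:=Q_{F^{-1}_\mu}$, which is a concave function. Classically (see \cite[Theorem 3.A.5]{ShSh07} for the order),
\begin{equation}\label{eq:quantile}
\W_p(\mu,\nu)=\|F_\mu^{-1}-F_\nu^{-1}\|_p,\qquad \mu\le_c\nu\iff F_\mu^{-1}\preceq F_\nu^{-1}.
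\end{equation}
Let $\iso f$ be the non-decreasing function such that $Q_{\iso f}$ is the least concave majorant of $Q_f$. This majorant is monotone in $Q_f$ and has the same values as $Q_f$ at $0$ and $1$, so $\iso$ preserves $\preceq$. On $L^2(0,1)$, $\iso$ is the metric projection onto the non-decreasing functions, and is therefore $1$-Lipschitz \cite[Theorem 3.1]{NaSa09}. By \cite[Proposition 4.2]{AlCoJo20},
\begin{equation}\label{eq:J}
F^{-1}_{\mathcal J(\mu,\nu)}=F_\nu^{-1}+\iso(F_\mu^{-1}-F_\nu^{-1}).
\end{equation}

\begin{corollary}
Let $p\in[1,\infty)$ and endow $C([0,1],\mathcal P_p(\R))$ with the uniform distance. There is no Lipschitz retraction of this space onto the set of paths that increase in the convex order.
\end{corollary}

\begin{proof}
Place $\mu_1,\dots,\mu_n$ at equidistant times in $[0,1]$, including both endpoints, and interpolate their quantile functions linearly. By \eqref{eq:quantile}, this is an isometric embedding that sends peacocks to increasing paths. Applying an $L$-Lipschitz retraction and evaluating at the $n$ times gives an $L$-Lipschitz restoration. Hence $L\ge\Lambda_p(n)$ for all $n$, which contradicts \eqref{eq:lower}.
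\end{proof}

\subsection{On sequential and least-squares restorations}
A map between families indexed by dates is \emph{sequential} if its output at date $k$ depends only on the input at dates $1,\dots,k$. Let $\Lambda_p^{\rm seq}(n)$ be defined like $\Lambda_p(n)$, with sequential restorations only. For $1<p\le2$, the iterated projection \eqref{eq:iterated} has the optimal order in this class.

\begin{theorem}\label{thm:seq}
For $n\ge2$ and $p\in[1,2]$,
\[
\frac{p-1}{72\,p}\,n^{1/p}\le\Lambda_p^{\rm seq}(n)\le\Lip(\mathcal J^n)\le(4n)^{1/p}.
\]
For $p\in(2,\infty)$, we have $\Lip(\mathcal J^n)\le2\sqrt{(p-1)n}$.
\end{theorem}

For $p=2$, the use of later marginals thus lowers the exponent from $1/2$ to $1/3$. The most obvious way to use them does not achieve this. Let $\mathcal L(\mu)$ be the peacock $\eta$ minimizing $\sum_k\W_2^2(\eta_k,\mu_k)$. In terms of quantile functions, $\mathcal L$ is the projection onto a closed convex subset of $L^2(0,1)^n$. It is therefore well defined and $\sqrt n$-Lipschitz for $d_2$. This order is attained even when one of the two inputs is a peacock.

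\begin{proposition}\label{prop:ls}
For each $n\ge2$, there are a peacock $\beta$ and $\mu\ne\beta$ in $\mathcal P_2(\R)^n$ such that
\[
d_2(\mathcal L(\mu),\beta)\ge\tfrac1{72}\big\lfloor\sqrt n/500\big\rfloor\,d_2(\mu,\beta).
\]
\end{proposition}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

The lower bounds are proved in a finite-dimensional model. Its data are an integer $m\ge1$ and subsets $P_1,\dots,P_N$ of $\{1,\dots,n-1\}$, with repetitions allowed. We call the indices $j\in\{1,\dots,N\}$ \emph{cells}. Let
\[
X_j:=\{(s_k,x_k)_{1\le k\le n}\in\R^{2n}\colon x_k=0\text{ for }k\notin P_j\}.
\]
Let $K_j\subset X_j$ be the closed convex cone defined by
\begin{equation}\label{eq:cone}
s_{k+1}\ge s_k+x_k/m,\qquad 1\le k<n,
\end{equation}
and let $V_j\subset K_j$ be the subspace on which all these inequalities are equalities. We write $X,K,V$ for the products over the cells, and view each $X_j$ as a subspace of $X$. Note that $K+V=K$.

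For $Y\in X$, the coordinates at date $k$ form two vectors $s_k=(s_k^j)_j$ and $x_k=(x_k^j)_j$. With $|\cdot|_p$ the $\ell^p$ norm on $\R^N$, we put
\[
\|Y\|:=\max_k\max\{|s_k|_p,|x_k|_p\}.
\]
For $p>1$, set $\|Y\|_*:=\|Y\|$ and $\kappa_p:=4p/(p-1)$. For $p=1$, set $\kappa_1:=1$ and
\[
\textstyle\|Y\|_*:=\max_k\max\big\{|x_k|_1,\ |s_k|_\infty,\ \sum_{j<N}|s_k^{j+1}-s_k^j|\big\}.
\]

For $t\in P_j$, two vectors of $X_j$ will be used repeatedly. The \emph{spike} $e^j_t$ has $x_t=1$ and all other coordinates zero. The \emph{step} $h^j_t$ has $x=0$ and $s_k=\mathbf 1_{\{k>t\}}$. They satisfy
\begin{equation}\label{eq:spike}
\|e^j_t\|=\|h^j_t\|=1,\qquad e^j_t+h^j_t/m\in V_j.
\end{equation}

The next two propositions, proved after the theorem, transfer a restoration to the model. In both, $\mathcal R$ is an $L$-Lipschitz restoration on $\mathcal P_p(\R)^n$, the model is arbitrary, and
\[
\bar L:=9\kappa_pL.
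\]

\begin{proposition}\label{prop:transfer}
There is a map $S\colon X\to K$ with $S(0)=0$ such that, for $Y,Y'\in X$ and $v\in V$,
\[
S(Y+v)=S(Y)+v,\qquad\|S(Y)-S(Y')\|_*\le\bar L\|Y-Y'\|.
\]
If $\mathcal R$ is sequential, $S$ can be chosen sequential.
\end{proposition}

\begin{proposition}\label{prop:linear}
Let $p>1$ and $y=(y^j)_j\in X$. There are linear maps $A_j\colon X_j\to X_j$ such that $A:=\bigoplus_jA_j$ satisfies
\[
\|A\|\le\bar L,\qquad Av=v\ \text{ for }v\in V,\qquad Ay\in K.
\]
If $\mathcal R$ is sequential, $A$ can be chosen sequential.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the upper bound.} Let $T:=\lceil n^{2/3}\rceil$ and $B:=\lceil(n-1)/T\rceil$, so that $T\le2n^{2/3}$ and $B-1\le n^{1/3}$. Choose integers $1=a_1<\dots<a_{B+1}=n$ with $a_{b+1}-a_b\le T$. In the block $\{a_b,\dots,a_{b+1}\}$, give weight $w_k=T$ to the two endpoints and weight $w_k=1$ to the other dates. The total weight of a block is at most $3T$.

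Given $\mu\in\mathcal P_2(\R)^n$, let $(g^b_k)_{a_b\le k\le a_{b+1}}$ minimize
\[
\textstyle\sum_{k=a_b}^{a_{b+1}}w_k\|g_k-F_{\mu_k}^{-1}\|_2^2
\]
over all families in $L^2(0,1)$ with $g_{a_b}\preceq\dots\preceq g_{a_{b+1}}$. This is the metric projection onto a closed convex cone of a Hilbert space. We glue the blocks by translations:
\[
c_1:=0,\qquad c_{b+1}:=c_b+g^b_{a_{b+1}}-g^{b+1}_{a_{b+1}},\qquad \hat g_k:=g_k^b+c_b\quad(a_b\le k\le a_{b+1}).
\]
The two definitions of $\hat g_k$ at a common endpoint agree. As $\preceq$ is translation invariant, $\hat g_1\preceq\dots\preceq\hat g_n$. Let $\mathcal R(\mu)_k$ be the measure with quantile function $\iso\hat g_k$. Then $\mathcal R(\mu)$ is a peacock, because $\iso$ preserves $\preceq$. If $\mu$ is a peacock, then $g^b_k=F_{\mu_k}^{-1}$ and $c_b=0$, so $\mathcal R(\mu)=\mu$.

Take two inputs at distance $\varepsilon$, and denote by $\delta$ the difference between the corresponding quantities. Since metric projections are $1$-Lipschitz, $\sum_kw_k\|\delta g_k^b\|_2^2\le3T\varepsilon^2$ in each block. Hence $\|\delta g^b_k\|_2\le\sqrt{3T}\,\varepsilon$ at all dates, and $\|\delta g^b_k\|_2\le\sqrt3\,\varepsilon$ at the endpoints. It follows that $\|\delta c_b\|_2\le2\sqrt3\,(B-1)\varepsilon$. As $\iso$ is $1$-Lipschitz,
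\[
\Lip(\mathcal R)\le\sqrt{3T}+2\sqrt3\,(B-1)\le(\sqrt6+2\sqrt3)\,n^{1/3}\le6\,n^{1/3}.
\]

\emph{Step 2: the lower bound for $p>1$.} Let $\mathcal R$ be an $L$-Lipschitz restoration. It fixes distinct peacocks, so $L\ge1$. Set
\[
m:=\lfloor(n/3)^{1/(p+1)}\rfloor,\qquad q:=\lceil m^p\rceil.
\]
If $m\le1$, then $n^{1/(p+1)}<4$ and the claim follows from $L\ge1$. Assume $m\ge2$. Then $m\ge n^{1/(p+1)}/4$ and $mq\le2m^{p+1}\le n-1$.

We index the cells by $j=(j_1,\dots,j_m)\in\{1,\dots,q\}^m$ and add such indices coordinatewise modulo $q$. Cell $j$ uses one date in each of $m$ consecutive groups of $q$ dates:
\[
t_i(j):=(i-1)q+j_i,\qquad P_j:=\{t_1(j),\dots,t_m(j)\}.
\]
Apply Proposition \ref{prop:linear} with $y^j:=\sum_{t\in P_j}e_t^j$. Since $A_jy^j\in K_j$, summing \eqref{eq:cone} gives
\begin{equation}\label{eq:sum}
s_n(A_jy^j)-s_1(A_jy^j)\ge\frac1m\sum_{i=1}^m\Big[x_{t_i(j)}\big(A_je^j_{t_i(j)}\big)+x_{t_i(j)}\big(A_j(y^j-e^j_{t_i(j)})\big)\Big].
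\end{equation}
We estimate the three kinds of terms, writing $\E$ for the uniform average over $j$.

First, let $t\in P_j$. By \eqref{eq:spike}, $A_je_t^j=e_t^j+h_t^j/m-A_jh^j_t/m$. Therefore
\begin{equation}\label{eq:own}
x_t(A_je^j_t)\ge1-\bar L/m.
\end{equation}

Second, partition the cells into classes $C=\{j+c(1,\dots,1)\colon1\le c\le q\}$. The $q$ cells of a class have pairwise disjoint sets of dates, so $\|\sum_{j\in C}y^j\|=1$. Hence $\sum_{j\in C}|s_k(A_jy^j)|^p\le\bar L^p$ for every $k$. H\"older's inequality in each class yields
\begin{equation}\label{eq:ends}
\E|s_k(A_jy^j)|\le\bar Lq^{-1/p}.
\end{equation}

Third, fix $i$, and let $\omega\in\{0,1\}^m$ have its only zero in position $i$. Partition the cells into classes $C=\{j+c\,\omega\colon1\le c\le q\}$, each of size $q$ because $m\ge2$. The cells of a class share the date $t=t_i(j)$, and their other dates are all different. Thus $\|\sum_{j\in C}(y^j-e_t^j)\|=1$. Reading the image under $A$ at the common date $t$, we get $\sum_{j\in C}|x_t(A_j(y^j-e^j_t))|^p\le\bar L^p$. Consequently,
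\begin{equation}\label{eq:cross}
\E\big|x_{t_i(j)}\big(A_j(y^j-e^j_{t_i(j)})\big)\big|\le\bar Lq^{-1/p}.
\end{equation}

Average \eqref{eq:sum} over $j$, and use \eqref{eq:own}--\eqref{eq:cross} and $q^{-1/p}\le1/m$. This gives $2\bar L/m\ge1-2\bar L/m$, that is, $\bar L\ge m/4$. Hence
\[
L\ge\frac{m}{36\kappa_p}\ge\frac{p-1}{576\,p}\,n^{1/(p+1)}.
\]
This proves the first bound in \eqref{eq:lower} and the lower bound in \eqref{eq:main}.

\emph{Step 3: the lower bound for $p=1$.} We may assume $n\ge5$, as $L\ge1$. Let $m:=\lfloor(n/5)^{1/4}\rfloor\ge n^{1/4}/3$ and $r:=2m^2$, so that $r^2\le n-1$. It suffices to show that $\bar L=9L\ge m/4$. Suppose that $\bar L<m/4$, and fix an integer $M\ge4r^2\bar L$.

The cells are the triples $(a,i,c)\in\{1,\dots,r\}^2\times\{1,\dots,M\}$, in lexicographic order. Cell $(a,i,c)$ has the single date $t(a,i):=(i-1)r+a$. (This arrangement is the familiar extremal one for the Erd\H os--Szekeres theorem.) Let $S$ be given by Proposition \ref{prop:transfer}.

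Choose $c_{a,i}\in\{1,\dots,M\}$ independently and uniformly. Denote by $e_{a,i}$, $h_{a,i}$ and $\xi_{a,i}$ the spike, the step and the coordinate $x_{t(a,i)}$ of the selected cell $(a,i,c_{a,i})$. The vector $Y:=\sum_{a,i}e_{a,i}$ has norm $1$. Since $Y-e_{a,i}$ does not depend on $c_{a,i}$ and $\|S(Y-e_{a,i})\|_*\le\bar L$,
\[
\E|\xi_{a,i}(S(Y-e_{a,i}))|\le\bar L/M.
\]
Summing over $(a,i)$, we find a selection for which $|\xi_{a,i}(S(Y-e_{a,i}))|\le1/4$ for all $(a,i)$. Fix it. By \eqref{eq:spike},
\[
S(Y+h_{a,i}/m)=S(Y-e_{a,i})+e_{a,i}+h_{a,i}/m,
\]
so that $\xi_{a,i}(S(Y))\ge1-1/4-\bar L/m\ge1/2$.

Let $s_k(a,i)$ be the coordinates of $S(Y)$ in the selected cells, and put $D_i:=s_{ir+1}-s_{(i-1)r+1}$. By \eqref{eq:cone}, $D_i(a,i)\ge1/(2m)$ for all $a$. Since $\|S(Y)\|_*\le\bar L$, the total variation of $D_i$ along the ordered cells is at most $2\bar L$. In particular, $\sum_a|D_i(a,i)-D_i(a,1)|\le2\bar L$, and so
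\[
\textstyle\sum_aD_i(a,1)\ge r/(2m)-2\bar L=m-2\bar L.
\]
Summing over $i$ gives
\[
\textstyle r(m-2\bar L)\le\sum_a\big(s_{r^2+1}(a,1)-s_1(a,1)\big)\le2r\bar L,
\]
which contradicts $\bar L<m/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Fix an integer $M$, and let $X^M,K^M,V^M$ be the model in which each cell $j$ is replaced by $M$ copies $(j,1),\dots,(j,M)$. Take the map given by Proposition \ref{prop:transfer} for this model, and convolve it with a smooth probability density supported in the unit ball. The resulting map $\tilde S$ is $C^1$ and $\bar L$-Lipschitz, takes values in $K^M$, commutes with translations by $V^M$, and satisfies $\|\tilde S(Y)\|\le\bar L(\|Y\|+1)$.

For $c\in\{1,\dots,M\}^N$, let $I_c\colon X\to X^M$ be the isometry that puts cell $j$ in the copy $(j,c_j)$ and zeros elsewhere. Let $R_c\colon X^M\to X$ be the restriction to these copies. The map
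\[
\Phi_c:=R_c\circ\tilde S\circ I_c\colon X\to K
\]
is $C^1$ and $\bar L$-Lipschitz, and commutes with translations by $V$. Choose $c$ and $\theta\in[0,1]^N$ independently and uniformly, and set
\[
y(\theta):=(\theta_jy^j)_j,\qquad G:=\E\big[D\Phi_c(y(\theta))\big].
\]
Then $\|G\|\le\bar L$, and $Gv=v$ for $v\in V$.

Let $A_j^M\colon X_j\to X_j$ be the diagonal blocks of $G$. They are the identity on $V_j$. Their direct sum is the average of $UGU$ over all isometries $U$ that multiply each cell by a sign, so it has norm at most $\bar L$. Integrating in $\theta_j$, we obtain
\begin{equation}\label{eq:ftc}
A_j^My^j=\E\big[\Phi_c^j(y(\theta))|_{\theta_j=1}\big]-\E\big[\Phi_c^j(y(\theta))|_{\theta_j=0}\big],
\end{equation}
where $\Phi_c^j$ is the component in $X_j$. The first term belongs to $K_j$.

When $\theta_j=0$, the input $I_cy(\theta)$ does not depend on $c_j$. Averaging over $c_j$ therefore averages the components of one fixed vector of $X^M$ over the $M$ copies of cell $j$. By H\"older's inequality, each coordinate of the second term of \eqref{eq:ftc} is at most $M^{-1/p}\bar L(\|y\|+1)$ in absolute value. As $M\to\infty$, any limit point $(A_j)_j$ of $(A_j^M)_j$ has the required properties. Each operation used preserves sequentiality.
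\end{proof}

To prove Proposition \ref{prop:transfer}, we realize the model near a suitable peacock. Let $\mathcal H$ be the space of absolutely continuous functions $Z$ on $[0,1]$ with $Z(0)=0$ and $Z'\in L^p$. Endow $\mathcal H^n$ with the norm $\|Z\|_{\mathcal H}:=\max_k\|Z_k'\|_p$. With $Q_\mu:=(Q_{\mu_k})_k$, we have $d_p(\mu,\nu)=\|Q_\mu-Q_\nu\|_{\mathcal H}$.

\begin{lemma}\label{lem:embed}
For every model, there are a peacock $\beta$ and linear maps $\iota\colon X\to\mathcal H^n$ and $\pi\colon\mathcal H^n\to X$, both acting date by date, with the following properties.
\begin{enumerate}
\item[(a)] $\pi\iota Y=Y$, $\|\iota Y\|_{\mathcal H}\le9\|Y\|$ and $\|\pi Z\|_*\le\kappa_p\|Z\|_{\mathcal H}$.
\item[(b)] Let $r>0$. If $\tau>0$ is small enough, then for every $Y$ with $\|Y\|\le r$ there is a family $\mu^{\tau,Y}$ of centred, finitely supported measures on $[-1,1]$ such that $Q_{\mu^{\tau,Y}}=Q_\beta+\tau\iota Y$. This family is a peacock if $Y\in K$.
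\item[(c)] For every peacock $\nu$, we have $\pi(Q_\nu-Q_\beta)\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:transfer}]
Set
\[
S_\tau(Y):=\tau^{-1}\pi\big(Q_{\mathcal R(\mu^{\tau,Y})}-Q_\beta\big).
\]
By Lemma \ref{lem:embed}, on any given ball and for small $\tau$, this map is defined, takes values in $K$, fixes the points of $K$, and is $\bar L$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$. By the Arzel\`a--Ascoli theorem, along a sequence $\tau\to0$ it converges locally uniformly to a map $S_0\colon X\to K$ with the same properties.

For $r>0$, let $S^r(Y)$ be the average of
\[
\psi_Y(v):=S_0(Y+v)-v
\]
over the Euclidean ball $B_r$ of radius $r$ in $V$. Then $S^r$ takes values in $K$, vanishes at $0$, and satisfies the same Lipschitz bound. For $w\in V$, the vector $S^r(Y+w)-w$ is the average of $\psi_Y$ over $B_r+w$. The function $\psi_Y(v)=S_0(Y+v)-S_0(v)$ is bounded, and the relative volume of the symmetric difference of $B_r$ and $B_r+w$ tends to $0$. Hence
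\[
S^r(Y+w)-w-S^r(Y)\to0\qquad\text{as }r\to\infty.
\]
Any locally uniform limit point $S$ of $(S^r)$ has the stated properties. Since $\iota$ and $\pi$ act date by date, all these maps are sequential when $\mathcal R$ is.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
To cell $j$ we assign the interval $[\ell_j,4\ell_j]$, where $\ell_j:=4^{-j}$, and two interlaced grids
\[
G_j^\sigma:=\Big\{\ell_j\Big(2+\frac{2i+\sigma}{2m}\Big)\colon0\le i<m\Big\}\subset[2\ell_j,3\ell_j],\qquad\sigma\in\{0,1\}.
\]
The \emph{nodes} are $0$, the endpoints of these intervals, and the points of the grids. For $0\le k\le n$, let $\sigma_j(k)\in\{0,1\}$ be the parity of the number of elements of $P_j\cap[1,k]$. Thus $\sigma_j(k)\ne\sigma_j(k-1)$ exactly when $k\in P_j$. The grid $G_j^{\sigma_j(k)}$ will carry the order constraint between dates $k$ and $k+1$.

\emph{Step 1: the maps $\iota$ and $\pi$.} Let $(\iota Y)_k$ be affine between consecutive nodes, with the values
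\[
\ell_j^{1-1/p}s_k^j\ \text{ on }G_j^{\sigma_j(k-1)},\qquad\ell_j^{1-1/p}\big(s_k^j+x_k^j/m\big)\ \text{ on }G_j^{1-\sigma_j(k-1)},
\]
and $0$ at the other nodes. Since $x_k^j=0$ for $k\notin P_j$, in all cases
\begin{equation}\label{eq:outgoing}
(\iota Y)_k=\ell_j^{1-1/p}\big(s_k^j+x_k^j/m\big)\quad\text{on }G_j^{\sigma_j(k)}.
\end{equation}
On $[\ell_j,4\ell_j]$, the slope of $(\iota Y)_k$ is bounded in absolute value by $\ell_j^{-1/p}(|s_k^j|+2|x_k^j|)$. Therefore
\[
\|(\iota Y)_k'\|_p\le3^{1/p}(|s_k|_p+2|x_k|_p)\le9\|Y\|.
\]

For $Z\in\mathcal H$, let $\alpha_j^\sigma(Z)$ be $\ell_j^{1/p-1}$ times the mean of $Z$ over $G_j^\sigma$. For $Z\in\mathcal H^n$, define $\pi Z$ by
\[
s_k^j:=\alpha_j^{\sigma_j(k-1)}(Z_k),\qquad x_k^j:=m\big(\alpha_j^{\sigma_j(k)}(Z_k)-\alpha_j^{\sigma_j(k-1)}(Z_k)\big).
\]
Then $\pi Z\in X$, and $\pi\iota Y=Y$ by \eqref{eq:outgoing}. Pairing each point of $G_j^0$ with the next point of $G^1_j$, we get
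\[
|x_k^j|\le\ell_j^{1/p-1}\int_{2\ell_j}^{3\ell_j}|Z_k'|\le\Big(\int_{2\ell_j}^{3\ell_j}|Z_k'|^p\Big)^{1/p},
\]
so $|x_k|_p\le\|Z_k'\|_p$.

Suppose $p>1$, and let $U(u):=\int_0^u|Z'_k|$. As $|Z_k|\le U(3\ell_j)$ on both grids of cell $j$,
\[
|s_k^j|^p\le\ell_j\Big(\frac{U(3\ell_j)}{\ell_j}\Big)^p\le\int_{3\ell_j}^{4\ell_j}\Big(\frac{4U(u)}u\Big)^pdu.
\]
Summing over $j$ and applying Hardy's inequality gives $|s_k|_p\le\kappa_p\|Z_k'\|_p$.

If $p=1$, the intermediate value theorem gives $s_k^j=Z_k(u_j)$ for some $u_j\in[2\ell_j,3\ell_j]$. These points decrease with $j$, so both $|s_k|_\infty$ and $\sum_j|s_k^{j+1}-s_k^j|$ are at most $\|Z_k'\|_1$. This proves (a).

\emph{Step 2: the peacock $\beta$.} Let $b_1$ interpolate $u(1-u)$ affinely between the nodes. Its successive slopes are strictly decreasing and lie in $(-1,1)$. Let $\Delta_k$ be affine between the nodes, equal to $1$ on $\bigcup_jG_j^{1-\sigma_j(k)}$ and to $0$ at the other nodes. Put $b_{k+1}:=b_k+\gamma\Delta_k$, with $\gamma>0$ so small that every $b_k$ still has strictly decreasing slopes in $(-1,1)$. Then $b_k=Q_{\beta_k}$ for a centred, finitely supported measure $\beta_k$, and $\beta$ is a peacock by \eqref{eq:quantile}.

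For small $\tau$, uniformly in $\|Y\|\le r$, the functions $b_k+\tau(\iota Y)_k$ also have strictly decreasing slopes in $(-1,1)$, and they vanish at $0$ and $1$. They therefore define $\mu^{\tau,Y}$. Consider their increment from date $k$ to date $k+1$ at the nodes. By \eqref{eq:outgoing}, on $G_j^{\sigma_j(k)}$ it equals
\[
\tau\ell_j^{1-1/p}\big(s_{k+1}^j-s_k^j-x_k^j/m\big),
\]
which is non-negative when $Y\in K$. On $G_j^{1-\sigma_j(k)}$ it equals $\gamma+O(\tau)>0$, and at the remaining nodes it vanishes. This proves (b).

Finally, let $\nu$ be a peacock and $Z:=Q_\nu-Q_\beta$. On $G_j^{\sigma_j(k)}$ we have $b_{k+1}=b_k$, and hence $Z_{k+1}\ge Z_k$. The coordinates of $\pi Z$ thus satisfy
\[
s_{k+1}^j=\alpha_j^{\sigma_j(k)}(Z_{k+1})\ge\alpha_j^{\sigma_j(k)}(Z_k)=s_k^j+x_k^j/m,
\]
which is (c).
\end{proof}

\section{Proofs of Theorem \ref{thm:seq} and Proposition \ref{prop:ls}}

The upper bounds in Theorem \ref{thm:seq} follow from a version of \eqref{eq:JMP} in which powers of the errors add up. We prove it after the theorem.

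\begin{lemma}\label{lem:step}
For $\mu,\nu,\mu',\nu'\in\mathcal P_p(\R)$,
\begin{align*}
\W_p^p(\mathcal J(\mu,\nu),\mathcal J(\mu',\nu'))&\le\W_p^p(\mu,\mu')+4\W_p^p(\nu,\nu')&&\text{if }1\le p\le2,\\
\W_p^2(\mathcal J(\mu,\nu),\mathcal J(\mu',\nu'))&\le\W_p^2(\mu,\mu')+4(p-1)\W_p^2(\nu,\nu')&&\text{if }p>2.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:seq}]
The map $\mathcal J^n$ is a sequential restoration, and the bounds on its Lipschitz constant follow from Lemma \ref{lem:step} by induction on the date.

For the lower bound we may assume $p>1$. Let $\mathcal R$ be a sequential $L$-Lipschitz restoration. Apply Proposition \ref{prop:linear} with $m=1$, $N=n-1$, $P_j=\{j\}$ and $y^j=e_j^j$, so that $\|y\|=1$. Up to date $j$, the vector $e_j^j$ agrees with $e_j^j+h_j^j\in V_j$. Since $A_j$ is sequential and fixes $V_j$, the vector $A_jy^j$ has $s_j=0$ and $x_j=1$. It belongs to $K_j$, so $s_n(A_jy^j)\ge1$. This holds in each of the $n-1$ cells, whence
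\[
9\kappa_pL\ge\|Ay\|\ge(n-1)^{1/p}\ge n^{1/p}/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
By \eqref{eq:JMP} and density, we may assume that the four quantile functions are constant on the intervals of a common finite partition of $(0,1)$. For any function $f$ that is constant on these intervals, $\iso f=Ef$, where $E$ averages over the maximal intervals on which the concave majorant of $Q_f$ is affine. Only finitely many such conditional expectations $E$ can occur, and $\iso$ is continuous. Along a segment, $\iso$ is therefore piecewise affine, and on each piece it coincides with one of them.

Put $f:=F_\mu^{-1}-F_{\mu'}^{-1}$ and $g:=F_\nu^{-1}-F_{\nu'}^{-1}$. By \eqref{eq:J}, there are conditional expectations $E_t$, piecewise constant in $t$, such that
\[
F^{-1}_{\mathcal J(\mu,\nu)}-F^{-1}_{\mathcal J(\mu',\nu')}=\int_0^1\big(E_tf+(g-E_tg)\big)\,dt.
\]
It thus suffices to bound $\|\xi+\zeta\|_p$ for $\xi:=Ef$ and $\zeta:=g-Eg$. Here $\|\xi\|_p\le\|f\|_p$ and $\|\zeta\|_p\le2\|g\|_p$, and $\zeta$ has zero conditional mean given $\xi$.

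For $1\le p\le2$, we argue as for the von Bahr--Esseen inequality. The function $\varphi(a):=\operatorname{sgn}(a)|a|^{p-1}$ satisfies $|\varphi(a)-\varphi(a')|\le2^{2-p}|a-a'|^{p-1}$ for $a\ne a'$. By integration,
\[
|\xi+\zeta|^p\le|\xi|^p+p\varphi(\xi)\zeta+2^{2-p}|\zeta|^p.
\]
The middle term has integral zero, so $\|\xi+\zeta\|_p^p\le\|f\|_p^p+4\|g\|_p^p$.

For $p>2$, we use Rio's inequality \cite[Proposition 2.1]{Ri09}. It states that $\|\xi+\zeta\|_p^2\le\|\xi\|_p^2+(p-1)\|\zeta\|_p^2$ whenever $\xi,\zeta\in L^p$ and $\E[\zeta\mid\xi]=0$, and gives the second bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ls}]
We may assume that $m:=\lfloor\sqrt n/500\rfloor\ge1$. Apply Lemma \ref{lem:embed} with $p=2$, so that $\kappa_2=8$, to a single cell with the single date $t:=\lfloor n/2\rfloor$. Let $Y$ have $x=0$, $s_k=1$ for $k\le t$, and $s_k=-1$ for $k>t$. Then $Y^\circ:=Y-2m\,e_t\in V$. For small $\tau$, set $\mu:=\mu^{\tau,Y}$ and $\eta:=\mathcal L(\mu)$. We have $0<d_2(\mu,\beta)\le9\tau$.

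The peacock $\mu^{\tau,Y^\circ}$ differs from $\mu$ only at date $t$, and there by at most $18m\tau$. By minimality of $\eta$,
\[
\textstyle\sum_k\W_2^2(\eta_k,\mu_k)\le(18m\tau)^2.
\]
Let $Z:=\tau^{-1}\pi(Q_\eta-Q_\beta)\in K$. Since $Z-Y=\tau^{-1}\pi(Q_\eta-Q_\mu)$ and $\pi$ acts date by date,
\[
\textstyle\sum_k|s_k(Z)-s_k(Y)|^2\le(144m)^2\le n/12.
\]
Each of the sets $\{1,\dots,t\}$ and $\{t+1,\dots,n\}$ has at least $n/3$ elements. Hence there are dates $k\le t<k'$ with $s_k(Z)\ge1/2$ and $s_{k'}(Z)\le-1/2$. Summing \eqref{eq:cone} between them gives $x_t(Z)\le-m$. By Lemma \ref{lem:embed}(a),
\[
d_2(\eta,\beta)\ge\frac{m\tau}8\ge\frac m{72}\,d_2(\mu,\beta).\qedhere
\]
\end{proof}

\end{document}
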